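# Benign overfitting at every local minimum once parameters outnumber samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beyond lazy training, benign overfitting of two-layer networks is known mainly when the input dimension $p$ exceeds the sample size $n$. In that setting a linear classifier already fits the noise. Xu and Gu (2023) asked whether it is enough that the number of parameters $mp$ be much larger than $n$. We prove that this is the exact condition for networks with a smooth activation, large fixed output weights and weak weight decay, when $n$ lies between $p$ and $p^2$ up to logarithmic factors. If $mp\ge Cn$, every local minimum that is no worse than the zero network fits all the noisy labels. If $mp/n\to\infty$, all these minima converge, after rescaling, to one explicit predictor, which is Bayes optimal for Gaussian mixture and XOR data. Gradient descent reaches such a predictor from almost every small initialization. If $mp/n$ stays bounded, no interpolating network in the same sublevel set is asymptotically Bayes optimal. For ReLU the conclusion fails at every width.

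## 1 INTRODUCTION

A neural network can fit mislabeled training data and still predict well. This is usually attributed to overparameterization, yet most theorems on the subject assume something else. They require the dimension $p$ to exceed the sample size $n$, and often $n^2$. The width $m$ then plays almost no role:

- When $p\gg n$, one linear unit can memorize the noise.
- When $n\gg p$, noisy data are not linearly separable, and memorization needs many neurons that differ from one another.

Xu and Gu (2023) proved benign overfitting in the first regime. They asked whether their assumption $p\gtrsim n\|\mu\|^2+n^2\log n$ could be replaced by $mp\gg n$, and whether the mixture model could be dispensed with.

We answer both questions for a class of smooth networks. Instead of following a training trajectory, we describe every local minimum of the weakly regularized loss that is no worse than the zero network. For the Gaussian mixture the outcome is:

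- Once $mp/n$ exceeds a constant, all these minima interpolate.
- They approach the Bayes error if and only if $mp/n\to\infty$.

The product $mp$ comes from a dimension count. A direction of negative curvature in input space can be used by any of about $m/2$ neurons, and the samples impose only $n$ constraints. So a local minimum tolerates only $O(n/m)$ such directions. We show that a minimum with large residuals, or with a wastefully large norm, would have a constant fraction of all $p$ directions.

### 1.1 Related Works

Frei et al. (2022) and Xu and Gu (2023) analyze gradient descent on noisy mixtures with $p\gtrsim n^2$. Xu et al. (2024) treat XOR clusters under a similar assumption. Karhadkar et al. (2024) reach $p\gtrsim n$ for leaky ReLU with hinge loss. Kornowski et al. (2023) and Hashimoto (2025) give further high-dimensional results.

For $n\gg p$, Daniely (2020), Montanari and Zhong (2022) and Bombari et al. (2022) work with nearly optimal parameter counts in the linearized regime. Montanari and Urbani (2025) and Martin et al. (2026) study non-lazy dynamics with $n\asymp mp$, using methods of statistical physics. Erba et al. (2025) characterize global minimizers of quadratic networks with $m\ge p$ and $n\asymp p^2$. Boursier and Flammarion (2025) show that ReLU networks with small initialization can fail to interpolate when $n$ is large.

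The closest landscape results concern quadratic activations. They need $m\gtrsim p$ (Soltanolkotabi et al., 2019; Ge et al., 2019) or $m\gtrsim\sqrt n$ (Du and Lee, 2018).

Several ideas below are borrowed.

- Counting dimensions at second-order points is standard for low-rank factorizations (Boumal et al., 2016). Mei et al. (2017) showed that such points can be nearly optimal at much smaller rank.
- Bai and Lee (2020) study networks through their quadratic Taylor term.
- Deducing generalization from a sharp norm bound follows Koehler et al. (2021). Their theorem needs Gaussian features, and that of Barzilai and Shamir (2026) needs independent ones. Our features $zz^\top$ are neither.
- The squared hinge loss appears as a limiting objective in Shamir (2022).
- Our lower bound is in the spirit of Bubeck and Sellke (2021).

### 1.2 Basic Notations

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. We write $\mathrm{sv}_j$ for the $j$-th largest singular value and $\|\cdot\|_{(j)}$ for the sum of the $j$ largest.

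Vectors indexed by the samples carry normalized norms:
$$\langle u,v\rangle_n=\tfrac1n\textstyle\sum_i u_iv_i,\qquad \|v\|_1=\frac1n\sum_i|v_i|,\qquad \|v\|_2^2=\langle v,v\rangle_n .$$
A function inside these norms stands for its values on the training set. The population norm is $\|\cdot\|_{L^2}$. We put $\Lambda=\log n$ and $t_\pm=\max(\pm t,0)$, and $\Phi$ is the standard normal distribution function.

Constants $c,C$ may depend on the data law, the activation, and the numbers $A,\delta$ below. They do not depend on the ratio $K$ in the theorems. For each fixed $K$ we take $p$ large, and $o(1)$ refers to this limit.

## 2 PROBLEM FORMULATION

The network is
$$f_W(x)=\kappa\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad W=(w_1,\dots,w_m)\in\mathbb R^{p\times m}. \tag{1}$$
Half of the $a_j$ equal $1$ and half equal $-1$. Only $W$ is trained.

**Activation.** We assume that $\sigma$ is continuous, is $C^3$ near $0$, and satisfies
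$$\sigma'(0)\ne0,\qquad \sigma''(0)>0,\qquad |\sigma(u)|\le C(1+|u|^3).$$
Examples are softplus, GELU, SiLU and the smoothed leaky ReLU of Frei et al. (2022).

**Data Model.** The samples $(x_i,y_i)\in\mathbb R^p\times\{\pm1\}$ are i.i.d. In an orthonormal basis unknown to the learner, $x=(s,z)\in\mathbb R^k\times\mathbb R^d$ with $d=p-k$, and:

(i) The dimension $k$ and the law of $(s,y)$ are fixed. The signal $s$ is subgaussian and $\mathsf E ss^\top$ is nonsingular.

(ii) The labels are noisy: $\pi(s):=\mathsf P(y=1\mid s)\in(0,1)$ almost surely.

(iii) $z\sim\mathcal N(0,I_d)$ is independent of $(s,y)$.

In the following two examples, $y^\star$ is a uniform sign, and $y$ is $y^\star$ flipped with probability $\eta\in[0,1/2)$.

- *Mixture:* $x=y^\star\mu+\mathcal N(0,I_p)$, with $\|\mu\|>0$ fixed.
- *XOR:* the centre $y^\star\mu$ is replaced by $\pm\mu_1$ if $y^\star=1$ and by $\pm\mu_2$ if $y^\star=-1$. The sign is uniform, and $\mu_1\perp\mu_2$ have the same fixed positive norm.

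**Training.** With $\ell(u)=\log(1+e^{-u})$, the objective is
$$\hat L_\lambda(W)=\hat L(W)+\frac{\lambda\kappa}{2}\|W\|_F^2,\qquad \hat L(W)=\frac1n\sum_i\ell(y_if_W(x_i)).$$
We call $W$ *stable* if
$$\hat L_\lambda(W)\le1,\qquad \|\nabla\hat L_\lambda(W)\|_F\le1,\qquad \nabla^2\hat L_\lambda(W)\succeq-I. \tag{2}$$
Since $\hat L_\lambda(0)=\log2$, every local minimum that is no worse than the zero network is stable.

**Generalization.** Let $p_{\mathsf{err}}(W)=\mathsf P(yf_W(x)\le0)$ for a fresh sample. The Bayes error is $p^\star=\mathsf E\min(\pi,1-\pi)$. Define
$$q^\star=\arg\min\big\{\mathsf E(1-yq(s))_+^2:\ q\text{ is a polynomial of degree at most }2\big\}.$$
By (ii) this objective is strictly convex and coercive, so $q^\star$ is unique in $L^2$.

**Assumption on Parameters.** Fix a failure probability $\delta\in(0,1/2)$ and a number $A\ge2$. We assume
$$p\log^{30}p\le n\le p^2/\log^{30}p,\qquad n^{-A}\le\lambda\le n^{-2},\qquad \kappa\ge\lambda^{-14}. \tag{3}$$
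The exponents have not been optimized.

*Remark 1 (Output scale).* After rescaling $W$, (1) has the $1/\sqrt m$ normalization of Xu and Gu (2023), with the stretched activation $\tau\sigma(u/\tau)$, $\tau=\kappa\sqrt m$. The large value of $\kappa$ is a real restriction: only the first two derivatives of $\sigma$ at $0$ matter. It does not make training lazy. Weight decay keeps $W$ near the origin, where the tangent model is linear in $x$ and cannot fit the data.

## 3 MAIN RESULTS

**Theorem 3.1.** *There is a constant $C$ such that for every fixed $K\ge C$ and all large $p$, the following holds with probability at least $1-\delta$. If*
$$mp\ge Kn,$$
*then every stable $W$ satisfies:*

1. *(Perfect fitting) $y_if_W(x_i)\ge1$ for all $i$, and $\hat L(W)\le C\lambda\sqrt{n/p}$.*
2. *(Generalization) With $M=\log\big(\sigma''(0)\sqrt{d/n}\,/\lambda\big)$,*
$$\|f_W/M-q^\star\|_{L^2}\le CK^{-1/64}.$$

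The ratio $mp/n$ must diverge for overfitting to be harmless.

**Theorem 3.2.** *Suppose $\mathsf P(\pi(s)\ne1/2)>0$. For every fixed $K\ge1$ and all large $p$, the following holds with probability at least $1-\delta$. If $mp\le Kn$, then every $W$ with $\hat L_\lambda(W)\le1$ and $\min_iy_if_W(x_i)\ge1$ has*
$$p_{\mathsf{err}}(W)\ge p^\star+ce^{-CK}.$$

**Corollary 3.1 (Bayes optimality).** *For mixture or XOR data, suppose $mp/n\to\infty$. Then, with probability tending to one, all stable points interpolate. Moreover $\sup_{W\text{ stable}}p_{\mathsf{err}}(W)\to p^\star$ in probability. For the mixture, the error on clean labels tends to $\Phi(-\|\mu\|)$.*

**Corollary 3.2 (Gradient descent).** *Let $\sigma$ be analytic near $0$, and let the stepsize be at most $c/(\kappa^2m)$. On the event of Theorem 3.1, gradient descent on $\hat L_\lambda$ converges to a stable point from almost every $W^{(0)}$ with $\hat L_\lambda(W^{(0)})\le1$.*

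Xu and Gu (2023) showed that smoothness is unnecessary when $p\gtrsim n^2$. In Theorem 3.1 it cannot be dropped.

**Proposition 3.1.** *Let $\sigma$ be the ReLU. Let $s$ be a uniform sign, and let $y$ be $s$ flipped with probability $\eta\in(0,1/2)$. Under (3), with probability tending to one and for every even $m$, there is a local minimum with $\hat L_\lambda\le\log2$ that fits none of the flipped labels.*

### 3.1 Comparison with Previous Works

Theorem 3.1 allows $n$ to be almost $p^2$, whereas the non-lazy benign overfitting results in Section 1.1 need $n\lesssim p$. It gives the exact Bayes error at every fixed separation and every noise rate below $1/2$. On XOR data it needs only $p\,\mathrm{polylog}(p)$ samples. By comparison, rotation-invariant kernel regression needs about $p^2$ samples to learn a quadratic target (Ghorbani et al., 2021).

As a landscape result, it lowers the width from $\sqrt n$ to $n/p$, with no logarithmic loss. For $n=p^{3/2}$ this is a reduction from $p^{3/4}$ to $p^{1/2}$. Taking $\pi\equiv1/2$ shows that gradient descent memorizes $n$ random labels with $O(n)$ parameters.

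Earlier results are stronger in other respects. Xu and Gu (2023) need no weight decay, allow non-Gaussian noise and adversarial flips, and give a convergence rate. Du and Lee (2018) prove global optimality of local minima, which we do not claim.

## 4 ANALYSIS

We first reduce the network to a quadratic polynomial. Second-order stationarity then says that a matrix built from the residuals has few large eigenvalues. This bounds the residuals, and it forces the weights to have nearly minimal norm. Finally we show that all interpolators of nearly minimal norm are close to $q^\star$.

Throughout, $\rho=\sqrt{d/n}$ and $\epsilon=K^{-1/8}$. By (3), $n^{-1/4}\le\rho\le C\Lambda^{-15}$ and $\rho^2d\to\infty$.

### 4.1 Good Event

For $v\in\mathbb R^n$ put
$$G(v)=\frac1{\rho n}\sum_iv_ix_ix_i^\top,\qquad \Gamma(v)=\frac1{\rho n}\sum_iv_i(z_iz_i^\top-I),\qquad \Sigma(v)=\frac1n\sum_i|v_i|x_ix_i^\top .$$
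Let $G_0(v)$ be the $z$-block of $G(v)$. Let $v^{[j]}$ be $v$ with its $C_0j$ entries of largest modulus set to zero, where $C_0$ is a large absolute integer.

For symmetric $T$ let $\psi_T(z)=(z^\top Tz-\operatorname{tr}T)/\rho$, so that $\langle v,\psi_T\rangle_n=\langle\Gamma(v),T\rangle$. Every polynomial $F$ of degree at most two has an orthogonal decomposition
$$F(x)=q(s)+\langle b(s),z\rangle+\psi_{T_F}(z),\qquad \|F\|_{L^2}^2=\mathsf Eq^2+\mathsf E\|b\|^2+2\|T_F\|_F^2/\rho^2, \tag{4}$$
with $q$ quadratic and $b$ affine.

Let $\xi=y(1-yq^\star(s))_+$ and $r=\|\xi\|_{L^2}\in(0,1]$. Optimality of $q^\star$ and the identity $\xi^2=\xi(y-q^\star)$ give
$$\mathsf E\,\xi F=0\ \text{ for all quadratic }F,\qquad \mathsf E|\xi|=r^2,\qquad y(\xi+q^\star)\ge1. \tag{5}$$

The good event $\mathcal E$ consists of the following statements.

(i) We have $\|x_i\|^2\le2p$, $\|s_i\|^2\le C\Lambda$ and $\|\frac1n\sum_ix_ix_i^\top\|\le C$. For every set $B$ of at most $p/\Lambda^2$ indices, the singular values of $(x_i)_{i\in B}$ lie in $[\sqrt p/2,C\sqrt p]$. For all $v$,
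$$\|\Sigma(v)\|\le C(\Lambda\|v\|_1+\rho^2\|v\|_\infty). \tag{6}$$

(ii) For all $v$ and all $\rho^{-2}\le j\le d$,
$$\|\Gamma(v)\|_{(j)}\le Cj(\|v\|_2+\rho\|v\|_\infty). \tag{7}$$

(iii) For all $v$ with $\|v\|_\infty\le n^A$ and all $d/\Lambda^6\le j\le d/C_0$,
$$\|v^{[j]}\|_2+\sqrt{j/n}\,\|v^{[j]}\|_\infty\le C\big(1+\mathrm{sv}_j(G(v))\big). \tag{8}$$

(iv) For all quadratic $F$,
$$\|F\|_{L^2}\le C\big(\|(yF)_-\|_1+\|T_F\|_*\big),\qquad \|F\|_1\le C\big(\|F\|_{L^2}+\|T_F\|_*\big). \tag{9}$$

(v) If $K$ exceeds a constant, there is a symmetric $T_0$ with
$$\operatorname{tr}T_0=0,\quad \|T_0\|_*=1,\quad \|T_0\|\le\frac{C}{\epsilon^3d},\quad \|\psi_{T_0}-2\xi/r\|_2\le C\epsilon. \tag{10}$$

**Lemma 4.1.** *$\mathsf P(\mathcal E)\ge1-\delta/2$.*

The proof is in Appendix A. Uniformity in $v$ is essential, because we apply (6)–(8) to residuals that depend on the data in an unknown way. From now on we work on $\mathcal E$.

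### 4.2 Reduction to a Quadratic Model

Put
$$\iota=\kappa\rho\sigma''(0),\qquad U=\sqrt\iota\,W,\qquad N=\|U\|_F^2,\qquad \beta=\frac{\lambda}{\rho\sigma''(0)}.$$
The penalty is then $\beta N/2$, and $M=\log(1/\beta)$. Also $\lambda\le\beta\le n^{-3/2}$.

With $J=\operatorname{diag}(a)$ and $\theta=\kappa\sigma'(0)Wa$, the second-order expansion of $f_W$ is
$$F_W(x)=\langle\theta,x\rangle+\frac1{2\rho}x^\top UJU^\top x .$$
The matrix $T_{F_W}$ has rank at most $m$ and nuclear norm at most $N/2$.

Let $g=-\ell'$ and define the rescaled residuals
$$v_i=y_i\,g(y_if_W(x_i))/\beta .$$
They satisfy $y_iv_i>0$ and $\|v\|_\infty\le n^A$. Call $E\in\mathbb R^{p\times m}$ a *$\pm$ direction* if its columns sum to zero and vanish unless $a_j=\pm1$. Put $m'=m/2-1$.

**Lemma 4.2.** *If $\hat L_\lambda(W)\le1$, then $f_W-F_W$ is at most $\lambda^4$ in modulus on the training set, and at most $\lambda^4$ in $L^2$. If $W$ is stable, then also*
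$$\Big\|\frac1n\sum_iv_ix_i\Big\|\le\lambda^5,\qquad N\le2M\|v\|_1+1. \tag{11}$$
*In that case, for every $\pm$ direction $E$ with $\|E\|_F=1$ and every $b\in\mathbb R^p$ with $\|b\|\le n$,*
$$\pm\langle E,G(v)E\rangle\le1+\frac2n+\frac2n\sum_i|v_i|\Big(\langle b,x_i\rangle+\frac1\rho x_i^\top EU^\top x_i\Big)^2. \tag{12}$$

This is a Taylor expansion, carried out in Appendix B. In Sections 4.3 and 4.4, $W$ is stable, $mp\ge Kn$, and $K$ exceeds a sufficiently large constant.

### 4.3 Bounded Residuals

Let $j_1=\lceil5d/K\rceil$ and $j_2=\lceil d/\Lambda^6\rceil$. Put $v'=v^{[j_1]}$ and $v''=v^{[j_2]}$, and let $B_1\supset B_2$ be the two sets of removed indices.

**Lemma 4.3 (Few large eigenvalues).** *We have $\mathrm{sv}_{j_1}(G(v))\le1+2/n$. Consequently*
$$\|v'\|_2\le C,\qquad \|v'\|_\infty\le C\sqrt K/\rho,\qquad \|\Sigma(v')\|\le C\Lambda. \tag{13}$$

*Proof.* Suppose $G(v)$ has $h$ eigenvalues above $1+2/n$. The $+$ directions with columns in the corresponding eigenspace form a space of dimension $hm'$. By (12) with $b=0$, the quadratic form
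$$\mathcal Q(E)=\frac2{n\rho^2}\sum_i|v_i|(x_i^\top EU^\top x_i)^2$$
is positive definite on this space. Its rank is at most $n$, so $h\le n/m'$.

The $-$ directions give the same bound for eigenvalues below $-1-2/n$. Since $2n/m'<j_1$, the first claim follows. Then (8) and (6) give (13). □

This says nothing about the samples in $B_1$, which could still be misclassified. To control them we use the trace of $\mathcal Q$ as well as its rank, and then the linear part of the network.

**Lemma 4.4 (No heavy samples).** *We have $\|v\|_1\le C$, $\|v-v'\|_1\le C\Lambda^{-2}$ and $\|\Sigma(v'')\|\le C\Lambda$.*

*Proof.* Let $V=1+\|v\|_1$ and $t=\Lambda^9V$. By (11), $N\le C\Lambda V$.

Suppose $G(v)$ has $h$ eigenvalues above $1+2/n+t$. By (12), $\mathcal Q(E)\ge t\|E\|_F^2$ on a space of dimension $hm'$. The terms of $\mathcal Q$ with $i\in B_1$ vanish on a subspace of codimension at most $|B_1|\le d$. The other terms have total trace
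$$\frac2{n\rho^2}\sum_i|v_i'|\,\|x_i\|^2\|U^\top x_i\|^2\le Cn\|\Sigma(v')\|N\le Cn\Lambda^2V .$$
Hence $hm'\le d+Cn\Lambda^{-7}$. Since $m\ge n/p\ge\log^{30}p$, this gives $h<j_2/2$. The same holds for negative eigenvalues, so $\mathrm{sv}_{j_2}(G(v))\le2t$.

Now (8) gives $\|v''\|_2\le C\Lambda^9V$ and $\|v''\|_\infty\le C\Lambda^{12}V/\rho$. By Cauchy–Schwarz and (6),
$$\|v''-v'\|_1\le\sqrt{|B_1|/n}\,\|v''\|_2\le C\rho\Lambda^9V,\qquad \|\Sigma(v'')\|\le C\Lambda V .$$

The set $B_2$ is small enough for the singular value bound in (i). Together with (11), that bound gives
$$\|v-v''\|_1\le2\sqrt{\frac{|B_2|}p}\,\Big\|\frac1n\sum_{i\in B_2}v_ix_i\Big\|\le C\Lambda^{-3}\Big(\lambda^5+\sqrt{\|v''\|_1\|\Sigma(v'')\|}\Big)\le C\Lambda^{-5/2}V .$$
Thus $\|v-v'\|_1\le C\Lambda^{-2}V$. Since $\|v'\|_1\le C$, we obtain $V\le C$, and all three claims follow. □

### 4.4 Norm of the Weights

For generalization we need the sharp constant in the bound on $\|v\|_1$.

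**Lemma 4.5.** *We have $\|v\|_1\le r/2+C\epsilon$, and hence $N\le(r+C\epsilon)M$.*

*Proof.* By (5) and Lemma 4.4,
$$\|v\|_1\le\langle v',\xi\rangle_n+\langle v',q^\star\rangle_n+o(1).$$

*The first term.* Let $j=(C_0+1)j_1$, so that $\rho^{-2}\le j\le d/2$. The matrix $G_0(v-v')$ has rank at most $C_0j_1$. Lemma 4.3 therefore gives $\mathrm{sv}_j(G_0(v'))\le1+2/n$.

Write $G_0(v')=\Gamma(v')+\nu I$, where $\nu=\langle v',1\rangle_n/\rho$. By (7) and (13), $\|\Gamma(v')\|_{(j)}\le C\sqrt K\,j$. Weyl's inequality yields
$$|\nu|\le\mathrm{sv}_j(G_0(v'))+\mathrm{sv}_j(\Gamma(v'))\le C\sqrt K. \tag{14}$$
Thus $\|G_0(v')\|_{(j)}\le Cd/\sqrt K=C\epsilon^4d$. Since $T_0$ is traceless, von Neumann's inequality gives
$$\langle v',\psi_{T_0}\rangle_n=\langle G_0(v'),T_0\rangle\le(1+2/n)\|T_0\|_*+\|G_0(v')\|_{(j)}\|T_0\|\le1+C\epsilon .$$
By (10) and $\|v'\|_2\le C$, we conclude that $\langle v',\xi\rangle_n\le r/2+C\epsilon$.

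*The second term.* The constant part of $q^\star$ contributes $o(1)$ by (14). In the other parts we may replace $v'$ by $v$, because $\|s_i\|^2\le C\Lambda$ and $\|v-v'\|_1\le C\Lambda^{-2}$. The linear part then contributes $o(1)$ by (11).

For the quadratic part, let $e$ be a unit vector in the signal space. Choose a unit vector $\gamma\in\mathbb R^m$ that is supported on the neurons of one sign, sums to zero, and has $\|U\gamma\|^2\le N/m'$. Then $w=U\gamma/\rho$ satisfies $\|w\|^2\le C\Lambda$. By (i) there is $b$ with
$$\langle b,x_i\rangle=-\langle e,x_i\rangle\langle w,x_i\rangle\quad(i\in B_2),\qquad \|b\|^2\le C\Lambda^2 .$$
Apply (12) to $E=e\gamma^\top$ and this $b$. The terms in $B_2$ vanish. The others total at most $C\Lambda^2\|\Sigma(v'')\|\le C\Lambda^3$. Using both signs,
$$|\langle v,\langle e,x\rangle^2\rangle_n|=\rho\,|e^\top G(v)e|\le C\rho\Lambda^3=o(1).$$
The quadratic part of $q^\star$ is a fixed combination of $k$ such squares. This proves the bound on $\|v\|_1$, and (11) gives the bound on $N$. □

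### 4.5 Generalization

**Lemma 4.6.** *Fix a constant $C_1$. Outside an event of probability $\delta/2$, the following holds on $\mathcal E$. Every quadratic $F$ with*
$$\|(1-yF)_+\|_2\le\epsilon,\qquad \|T_F\|_*\le r/2+C_1\epsilon \tag{15}$$
*satisfies $\|F-q^\star\|_{L^2}\le C\epsilon^{1/8}$.*

The proof is in Appendix C. Condition (15) confines $T_F$ to a thin spectral edge of a random matrix. That matrix depends only on the Gram matrices of finitely many groups of samples. Given these Gram matrices, the samples are still uniformly rotated within each group, so they can serve as test points.

## 5 PROOF OF MAIN RESULTS

*Proof of Theorem 3.1.* By Lemma 4.4,
$$g(y_if_W(x_i))=\beta|v_i|\le Cn\beta=o(1),$$
so all margins exceed $1$. For $u\ge0$ we have $\ell(u)\le2g(u)$ and $g(u)\ge e^{-u}/2$. The first inequality gives $\hat L(W)\le2\beta\|v\|_1\le C\beta$, which completes part 1.

The second inequality gives
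$$(M-y_if_W(x_i))_+\le(\log2|v_i|)_+\le\sqrt{2|v_i|}.$$
Thus $F=F_W/M$ has $\|(1-yF)_+\|_2\le C/M=o(1)$. By Lemma 4.5, $\|T_F\|_*\le N/(2M)\le r/2+C\epsilon$. Lemmas 4.6 and 4.2 now give part 2. □

*Proof of Theorem 3.2.* Let $F=F_W$, $T=T_F$ and $R=\|F\|_{L^2}$. Then $y_iF(x_i)\ge1/2$ for all $i$. By (4) and the rank bound, $\|T\|_F\le\rho R$ and $\|T\|_*\le\sqrt K R$. The two inequalities in (9) give $R\le C\|T\|_*$ and $R\ge c/\sqrt K$. In particular $\|f_W-F\|_{L^2}=o(R)$.

Write $T=T_1+T_2$, where $T_1$ contains the $j=\lfloor c_1/\rho^2\rfloor$ eigenvalues of largest modulus. Then $\|T_1\|_*\le\sqrt{c_1}R$. For a small constant $c_1$ it follows that
$$R\le C\|T_2\|_*\le C\sqrt K\,\|T_2\|_F/\rho,\qquad \|T_2\|\le\|T\|_F/\sqrt j\le C\rho^2R .$$

Work in an eigenbasis of $T$, and condition on $s$ and the first $j$ coordinates of $z$. Then
$$F/R=\mu_0+\sum_{l>j}\big(\alpha_l(z_l^2-1)+b_lz_l\big),$$
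where $\mathsf E\mu_0^2\le1$, $\sum_l\alpha_l^2\ge c/K$ and $\max_l|\alpha_l|\le C\rho$.

The logarithm of the characteristic function of the $l$-th summand is $-t^2(\alpha_l^2+b_l^2/2)(1+O(|t\alpha_l|))$. Hence the standardized sum is asymptotically normal, uniformly in the $b_l$. Each sign of $F$ therefore has conditional probability at least $\Phi(-C\sqrt K|\mu_0|)-o(1)$. Passing from $F$ to $f_W$ changes the sign with probability $o(1)$.

Choose a constant $t_0>0$ with $\mathsf P(|2\pi-1|\ge t_0)\ge2t_0$. Since $\mathsf P(\mu_0^2>1/t_0)\le t_0$,
$$p_{\mathsf{err}}(W)-p^\star\ge\mathsf E\big[|2\pi-1|\,\mathbf 1\{(2\pi-1)f_W\le0\}\big]\ge t_0^2\,\Phi\big(-C\sqrt{K/t_0}\big)-o(1).$$
This is at least $ce^{-CK}$ for large $p$. □

*Proof of Corollary 3.1.* By Theorem 3.1 it suffices to show that $q^\star\ne0$ almost surely and that its sign is the Bayes rule.

For the mixture take $s=\langle x,\mu\rangle/\|\mu\|$. The symmetry $(s,y)\mapsto(-s,-y)$ and uniqueness force $q^\star=bs$. For XOR, the sign changes and the coordinate swap force $q^\star=b(s_1^2-s_2^2)$.

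In both cases the polynomial multiplying $b$ is positively correlated with $y$. The convex objective thus has negative derivative at $b=0$, so $b>0$. The Bayes rules are $\operatorname{sign}s$ and $\operatorname{sign}(|s_1|-|s_2|)$, respectively. □

*Proof of Corollary 3.2.* Replace $\sigma$ by a compactly supported $C^3$ function that agrees with it near $0$. The modified objective has a $C\kappa^2m$-Lipschitz gradient, so gradient descent decreases it. The iterates stay in the ball $\|W\|_F^2\le2/(\lambda\kappa)$. Near this ball the two objectives coincide and are analytic.

We use two facts about gradient descent with stepsize below the inverse Lipschitz constant. Bounded iterates of an analytic objective converge to a critical point (Absil et al., 2005). The initializations whose iterates converge to a point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). So for almost every initialization the limit satisfies (2). □

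Proposition 3.1 is proved in Appendix D.

## 6 CONCLUSION

For the networks studied here, the ratio $mp/n$ governs overfitting. A large constant ratio makes every stable point interpolate, and a diverging ratio makes every stable point converge to $q^\star$. When $q^\star\ne0$ almost surely, overfitting at a diverging ratio is benign exactly when the sign of $q^\star$ is a Bayes rule.

Three questions are not settled by this paper. (i) Does the theorem hold for a fixed activation with $\kappa=1/\sqrt m$? (ii) Can weight decay be removed at the same width? (iii) What replaces the theorem when $n\gg p^2$, where quadratic polynomials have too few coefficients to fit the noise?

## A PROOF OF LEMMA 4.1

We use Gaussian concentration, the Bernstein and Hanson–Wright inequalities, nets, symmetrization and contraction (Vershynin, 2018). Item (iv) fails with probability at most $\delta/4$. The other items fail with probability $o(1)$.

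### A.1 Proof of (i)

The first three bounds are standard. By a union bound, for all $B$ the nonzero singular values of $(z_i)_{i\in B}$ lie within $C\sqrt{|B|\Lambda}$ of $\sqrt d$. This gives the claim for small sets. It also gives, for every $B$ and every unit $e$,
$$\sum_{i\in B}\langle e,x_i\rangle^2\le C_2(p+|B|\Lambda).$$
Take $B=\{i:\langle e,x_i\rangle^2>2C_2\Lambda\}$. Then $|B|\Lambda\le p$, so the sum over $B$ is at most $2C_2p$. Splitting $e^\top\Sigma(v)e$ over $B$ and its complement proves (6).

### A.2 Proof of (ii)

The norm $\|\Gamma(v)\|_{(j)}$ is the supremum of $\langle\Gamma(v),T\rangle$ over matrices $T$ of rank at most $j$ with $\|T\|\le1$. This set has a $1/8$-net in operator norm of size $e^{Cjd}$. The unit ball of $\|v\|_2+\rho\|v\|_\infty$ has a $1/4$-net of size $9^n\le9^{jd}$.

A matrix of rank $2j$ is the sum of two matrices of rank at most $j$ and no larger norm. Hence the supremum over all pairs $(v,T)$ is at most twice the maximum over the nets.

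For a fixed pair, Hanson–Wright gives, with probability at least $1-2e^{-t}$,
$$\rho n\,|\langle\Gamma(v),T\rangle|\le C\big(\sqrt{njt}+t/\rho\big).$$
Take $t=C'jd$, with $C'$ large enough for the union bound. The right side is then $O(j\rho n)$, which proves (7).

### A.3 Proof of (iii)

We need the following fact. Let $Y$ be a standard Gaussian matrix with $h\ge j$ columns. Let $D\neq0$ be diagonal with $\|D\|_F^2\ge C_3h\|D\|^2$, for a large absolute constant $C_3$. Then, with probability at least $1-e^{-j^2}$, fewer than $j$ singular values of $DY$ are below $\|D\|_F/4$.

To prove it, note that Bernstein's inequality and a net give $\mathsf E\,\mathrm{sv}_h(DY)\ge\|D\|_F/2$. Consider $\min_O\|DYO\|_F$, where $O$ ranges over $h\times j$ matrices with orthonormal columns. This function of $Y$ is $\|D\|$-Lipschitz and has mean at least $\sqrt j\|D\|_F/2$. If $j$ singular values are below $\|D\|_F/4$, it is at most $\sqrt j\|D\|_F/4$. By Gaussian concentration this has probability at most $e^{-C_3jh/32}$.

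Now fix $v$ and $j$. Let $D$ be $\operatorname{diag}(|v_i|)$ with its entries capped at the $(C_0j)$-th largest. Then $\|D\|_F^2\ge C_0j\|D\|^2$, and the left side of (8) is at most $2\|D\|_F/\sqrt n$. We may assume $D\ne0$.

Split the $n\times d$ matrix with rows $z_i$ as $(Z_1,Z_2)$, where $Z_2$ has $3j$ columns. By the fact, $\operatorname{diag}(v)Z_2$ expands lengths by at least $\|D\|_F/4$ on some subspace of dimension $2j$. Condition on $Z_2$, and apply the fact with the identity matrix to $Z_1^\top$ restricted to the image of this subspace. It expands lengths by at least $\sqrt d/8$ on a further subspace of dimension $j$.

The matrix $Z_1^\top\operatorname{diag}(v)Z_2/(\rho n)$ is a submatrix of $G(v)$. So with probability at least $1-2e^{-j^2}$,
$$\mathrm{sv}_j(G(v))\ge\frac{\|D\|_F}{32\sqrt n}.$$

The grid $n^{-1}\mathbb Z^n$ has $e^{O(n\Lambda)}$ points with $\|v\|_\infty\le n^A$. By (3), $j^2\ge d^2/\Lambda^{12}\gg n\Lambda$, so a union bound covers all grid points and all $j$. Rounding to the grid changes both sides of (8) by $o(1)$.

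### A.4 Proof of (iv)

**Lemma A.1.** *If $w(s)>0$ almost surely, there is $C_w$ such that $\|F\|_{L^2}\le C_w\mathsf E[w|F|]$ for all quadratic $F$.*

*Proof.* Gaussian hypercontractivity gives $\mathsf E[F^4\mid s]\le81\,\mathsf E[F^2\mid s]^2$. The function $\mathsf E[F^2\mid s]$ is a polynomial of degree at most four in $s$. On this finite-dimensional space the $L^1$ and $L^2$ norms are equivalent. Hence $\|F\|_{L^4}\le C\|F\|_{L^2}$.

By Paley–Zygmund, $|F|\ge\|F\|_{L^2}/2$ with probability at least some $c_2>0$. Choose $w_0>0$ with $\mathsf P(w<w_0)\le c_2/2$. Then $\mathsf E[w|F|]\ge c_2w_0\|F\|_{L^2}/4$. □

**Lemma A.2.** *Let $P$ be a fixed projection of rank $d'$. Let $\varphi(t;s,y)$ be $1$-Lipschitz in $t$, with $|\varphi(0;s,y)|\le1$. Consider the quadratic $F$ with $\|F\|_{L^2}\le R_1$, $\|T_F\|_*\le R_2$ and $\|T_F-PT_FP\|_*\le R_3$. Over this class,*
$$\mathsf E\sup_F\Big|\frac1n\sum_i\varphi(F(x_i);s_i,y_i)-\mathsf E\varphi(F(x);s,y)\Big|\le C\Big(\rho R_1+\sqrt{d'/d}\,R_2+R_3+n^{-1/2}\Big).$$

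*Proof.* By symmetrization and contraction, it suffices to bound $\mathsf E\sup_F|\langle\omega,F\rangle_n|$ for a vector $\omega$ of independent signs. The first two terms of (4) range over a space of dimension $O(d)$, so they contribute at most $C\rho R_1$. The third contributes at most $R_2\,\mathsf E\|P\Gamma(\omega)P\|+R_3\,\mathsf E\|\Gamma(\omega)\|$. By Bernstein's inequality and a net, these two expectations are at most $C\sqrt{d'/d}$ and $C$. □

Apply Lemma A.2 with $P=0$, $R_1=1/\rho$ and $R_2=R_3=1$, to $\varphi=(yt)_-$ and to $\varphi=|t|$. By Markov's inequality and homogeneity, both deviations are at most $C(\rho\|F\|_{L^2}+\|T_F\|_*)$ for all $F$. Lemma A.1 gives
$$\mathsf E(yF)_-\ge\mathsf E[\min(\pi,1-\pi)|F|]\ge c\|F\|_{L^2}.$$
Since $\rho\to0$, (9) follows.

### A.5 Proof of (v)

Choose a function $\bar\xi(s,y)$ with finitely many values, each of positive probability, such that $y\bar\xi\ge0$ and $\|\bar\xi-\xi\|_{L^2}\le\epsilon$. Its level sets divide the samples into *cells* $I_l$. Their sizes $n_l$ are proportional to $n$.

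Let $\Pi$ be the operator that averages a vector over each cell. Put $\bar r=\|\bar\xi\|_2=r+O(\epsilon)$ and $H=\Gamma(\bar\xi)$. Let $\mathcal F$ be generated by all the $(s_i,y_i)$ and the Gram matrices $\Sigma_l=\sum_{i\in I_l}z_iz_i^\top$. Then $H$ is $\mathcal F$-measurable.

**Lemma A.3.** *With probability $1-o(1)$, every $u$ that is constant on cells satisfies $\|\Gamma(u)\|\le(2+o(1))\|u\|_2$. Consequently, for all symmetric $T$,*
$$\|\Pi\psi_T\|_2\le(2+o(1))\|T\|_*. \tag{16}$$
*The spectral distribution of $H/\bar r$ converges in probability to the semicircle law on $[-2,2]$.*

*Proof.* The Bartlett decomposition (Muirhead, 1982) gives $\Sigma_l=L_lL_l^\top$ with $L_l$ lower triangular. The part $Y_l$ below the diagonal is standard Gaussian, and $(L_l)_{jj}^2\sim\chi^2_{n_l-j+1}$. Hence, in operator norm,
$$\Sigma_l-n_lI=\sqrt{n_l}\,(Y_l+Y_l^\top)+O(\sqrt{n\Lambda}+d).$$
The error is $o(\rho n)$. So, up to $o(\|u\|_2)$, the matrix $\Gamma(u)$ is $\|u\|_2$ times a normalized Gaussian Wigner matrix with zero diagonal. The norm of such a matrix tends to $2$, and its spectrum tends to the semicircle law (Anderson et al., 2010).

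A finite net makes the norm bound uniform in $u$. Inequality (16) follows by duality. □

Let $P_\pm$ project onto the eigenvectors of $\pm H$ with eigenvalue at least $(2-\epsilon^2)\bar r$. By the semicircle law, both ranks are at least $c\epsilon^3d$. Put
$$T_0=\tfrac12\big(P_+/\operatorname{tr}P_+-P_-/\operatorname{tr}P_-\big).$$
The first three properties in (10) hold. Also $\langle\bar\xi,\Pi\psi_{T_0}\rangle_n=\langle H,T_0\rangle\ge(2-\epsilon^2)\bar r$. With (16), this gives
$$\|\Pi\psi_{T_0}-2\bar\xi/\bar r\|_2^2\le4\epsilon^2+o(1).$$

It remains to remove $\Pi$. Given $\mathcal F$, the matrix with rows $(z_i)_{i\in I_l}$ equals $O_l\Sigma_l^{1/2}$, where the $O_l$ are independent and uniform among matrices with orthonormal columns. Thus $\mathsf E[\psi_{T_0}(z_i)\mid\mathcal F]=(\Pi\psi_{T_0})_i$.

A uniform unit vector $o\in\mathbb R^{n_l}$ satisfies $\operatorname{Var}(o^\top Bo)\le2\|B\|_F^2/n_l^2$ for every symmetric $B$. On the event that $\|\Sigma_l\|\le2n_l$ for all $l$, it follows that
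$$\mathsf E\big[\|\psi_{T_0}-\Pi\psi_{T_0}\|_2^2\mid\mathcal F\big]\le\frac{C\|T_0\|_F^2}{\rho^2}\le\frac C{\epsilon^3\rho^2d}=o(1).$$
Since $\|\bar\xi/\bar r-\xi/r\|_2\le C\epsilon$, this proves (10). □

## B PROOF OF LEMMA 4.2

The bound $\hat L_\lambda\le1$ gives $N\le2/\lambda$. It also puts all training preactivations in the neighbourhood where $\sigma$ is $C^3$. At a training point, the remainder $f_W-F_W$ and its first two derivatives in $U$ are bounded by
$$C\kappa\iota^{-3/2}\|x_i\|^3(1+N)^{3/2}\le C\kappa^{-1/2}(p/\rho)^{3/2}\lambda^{-3/2}\le\lambda^4 .$$
Here we used $p/\rho\le n\le\lambda^{-1/2}$. By the growth condition on $\sigma$, the cubic bound on the remainder itself holds for all $x$. This gives the $L^2$ claim.

Now let $W$ be stable. In the variable $U$, the tolerances in (2) become $\iota^{-1/2}$ and $\iota^{-1}$, both at most $\lambda^6$. Put
$$\chi=\kappa\sigma'(0)/\sqrt\iota,\qquad \zeta=\frac1n\sum_iv_ix_i .$$
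Then $\theta=\chi Ua$, $|\chi|\ge\lambda^{-7}$ and $\|G(v)\|\le C/\lambda$.

*First order.* Dividing the gradient by $\beta$ gives, in Frobenius norm,
$$U=\chi\,\zeta a^\top+G(v)UJ+O(\lambda^3). \tag{17}$$
Therefore $\|\zeta\|\le C\lambda^{-3/2}/|\chi|\le\lambda^5$.

Since $u_-\le\ell(u)$, (9) gives $\|F_W\|_{L^2}\le C(1+N)$. The quadratic term of $F_W$ has $L^2$ norm at most $CN/\rho$, so $\|\theta\|\le\lambda^{-2}$. The inner product of (17) with $U$ now gives
$$N=2\langle v,F_W\rangle_n-\langle\zeta,\theta\rangle+o(1)=2\langle v,f_W\rangle_n+o(1).$$
From $g(u)\le e^{-u}$ we get $y_if_W(x_i)\le M-\log|v_i|$. Hence $v_if_W(x_i)\le M|v_i|+1/e$, which proves (11).

*Second order.* Perturb $U$ along $\tilde E=E\pm ba^\top/(\chi m)$. The added matrix has norm at most $\lambda^6$, and $Ea=0$. The derivative of $f_W(x_i)$ along $\tilde E$ is
$$\pm\big(\langle b,x_i\rangle+x_i^\top EU^\top x_i/\rho\big)+O(\lambda^4).$$
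The second derivatives, averaged with the weights $v_i$, give $\pm\langle E,G(v)E\rangle+O(\lambda^3)$. Finally $\ell''\le g$, so $\ell''(y_if_W(x_i))\le\beta|v_i|$. Substituting these into the Hessian bound and dividing by $\beta$ gives (12). □

## C PROOF OF LEMMA 4.6

We keep the notation of Appendix A.5. All the events below are uniform in $F$. Let $F$ satisfy (15), decompose it as in (4), and put $T=T_F$. By (9), $\|F\|_{L^2}\le C$.

**The norm bound is nearly saturated.** Since $y\bar\xi\ge0$, (15) and (5) give
$$\langle\bar\xi,F\rangle_n\ge\|\bar\xi\|_1-\bar r\epsilon\ge r^2-C\epsilon .$$
By (5) and the law of large numbers in a fixed dimension, $|\langle\bar\xi,q\rangle_n|\le C\epsilon$. For each of the $k+1$ functions $\phi\in\{1,s_1,\dots,s_k\}$, the vector $\frac1n\sum_i\bar\xi_i\phi(s_i)z_i$ has mean square norm $O(\rho^2)$. So the term $\langle b(s),z\rangle$ contributes $o(1)$. Therefore
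$$\langle\bar\xi,\Pi\psi_T\rangle_n=\langle H,T\rangle\ge r^2-C\epsilon. \tag{18}$$
By (16), $\|\Pi\psi_T\|_2\le r+C\epsilon$. Expanding the square gives
$$\|\Pi\psi_T-\xi\|_2\le C\sqrt\epsilon. \tag{19}$$

**The matrix $T$ lies at the spectral edge.** Let $P$ project onto the $d'=\lceil\sqrt\epsilon\,d\rceil$ leading eigenvectors of $|H|$. The semicircle law gives mass $O(\epsilon^{3/4})$ to $\{|t|\ge2-\sqrt\epsilon\}$. Hence, for small $\epsilon$,
$$|H|\preceq(2+o(1))\bar rI-\sqrt\epsilon\,\bar r\,(I-P).$$
Write $T=\sum_jt_je_je_j^\top$ with orthonormal $e_j$. Then (18) and (15) imply $\sum_j|t_j|\,\|(I-P)e_j\|^2\le C\sqrt\epsilon$. By Cauchy–Schwarz,
$$\|T-PTP\|_*\le2\sum_j|t_j|\,\|(I-P)e_j\|\le C\epsilon^{1/4}. \tag{20}$$

**Replacing the sample by an independent one.** Realize $O_l$ as $\tilde Z_l(\tilde Z_l^\top\tilde Z_l)^{-1/2}$, where the rows $\tilde z_i$ of the $\tilde Z_l$ are standard Gaussian and independent of $\mathcal F$. Then for $i\in I_l$,
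$$z_i=Q_l^\top\tilde z_i,\qquad Q_l=(\tilde Z_l^\top\tilde Z_l)^{-1/2}\Sigma_l^{1/2},\qquad \|Q_l-I\|=o(1).$$
A tilde will denote evaluation at the points $(s_i,\tilde z_i)$. These points have the law of the training set. So (9) holds for them too, outside an event of probability $\delta/4$.

With $T_l=Q_lTQ_l^\top-T$, we have on the cell $I_l$
$$\psi_T(z_i)-\psi_T(\tilde z_i)=\psi_{T_l}(\tilde z_i)+\operatorname{tr}T_l/\rho .$$
Both $\|T_l\|_*$ and $\|T_l\|_F/\rho$ are $o(1)$. By (9), $\psi_T-\tilde\psi_T$ is therefore within $o(1)$, in $\|\cdot\|_1$, of a vector that is constant on cells. Hence it is within $o(1)$ of its own average $\Pi\psi_T-\Pi\tilde\psi_T$. In the same way, replacing $z_i$ by $\tilde z_i$ changes the term $\langle b(s),z\rangle$ by $o(1)$.

The projection $P$ is independent of the $\tilde z_i$. Apply (16) to the $\tilde z_i$ in dimension $d$, and to the $P\tilde z_i$ in dimension $d'$. With (20) this gives
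$$\|\Pi\tilde\psi_T\|_2\le3\|T-PTP\|_*+3\sqrt{d'/d}\,\|T\|_*\le C\epsilon^{1/4}.$$
Combining these estimates with (19),
$$\|F-\tilde F-\xi\|_1\le C\epsilon^{1/4}. \tag{21}$$
In words, the training outputs are approximately test outputs plus the memorized term $\xi$.

**Identifying the limit.** Let $\varphi(t;s,y)=(1-|\xi|-yt)_+$. By (15) and (21), the empirical mean of $\varphi(\tilde F)$ is at most $C\epsilon^{1/4}$.

Apply Lemma A.2 to the points $(s_i,\tilde z_i,y_i)$, with $R_1,R_2\le C$ and $R_3=C\epsilon^{1/4}$. The randomness of $P$ causes no difficulty: given $\mathcal F$, the $\tilde z_i$ are rotation invariant, so the law of the supremum depends on $P$ only through its rank. By Markov's inequality, outside an event of probability $\delta/8$,
$$\mathsf E(1-|\xi|-yF)_+\le C\epsilon^{1/4}.$$

Put $\Delta=F-q^\star$. Where $\xi\ne0$ we have $1-|\xi|=yq^\star$. Thus $\mathsf E[\mathbf 1_{\xi\ne0}(y\Delta)_-]\le C\epsilon^{1/4}$. Since $\mathsf E[\xi^2|\Delta|]\le C$, Cauchy–Schwarz gives $\mathsf E(\xi\Delta)_-\le C\epsilon^{1/8}$.

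By (5), $\mathsf E\xi\Delta=0$, so $\mathsf E|\xi\Delta|\le C\epsilon^{1/8}$. The weight $w(s)=\mathsf E[|\xi|\mid s]$ is positive, because both labels have positive probability given $s$. Lemma A.1 yields $\|\Delta\|_{L^2}\le C\epsilon^{1/8}$. □

## D PROOF OF PROPOSITION 3.1

Let $u$ minimize the convex function
$$L_+(u)=\frac1n\sum_{i:\,s_i=1}\ell(y_i\langle u,x_i\rangle)+\frac{\lambda}{\kappa m}\|u\|^2 .$$
Let $u^{(i)}$ be the minimizer with sample $i$ omitted and without the ridge term. Put $b_0=\log\frac{1-\eta}\eta>0$ and $u^0=(b_0,0)$. The following statements hold with probability $1-o(1)$.

All these functions are $c$-strongly convex on the unit ball around $u^0$. Indeed, at any point of the ball, all but $n/100$ margins are bounded by a constant, since $\|\frac1n\sum_ix_ix_i^\top\|\le C$. Also, by the VC inequality, every unit $e$ satisfies $|\langle e,x_i\rangle|\ge1/4$ for at least a third of the samples with $s_i=1$.

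The loss gradients at $u^0$ are averages of independent centred vectors and have norm at most $C\rho$. The ridge coefficient is at most $n^{-2}$ for every $m$. Strong convexity therefore gives
$$\|u-u^0\|\le C\rho,\qquad \|u^{(i)}-u^0\|\le C\rho,\qquad \|u-u^{(i)}\|\le C\sqrt p/n .$$
Since $u^{(i)}$ is independent of $z_i$,
$$\max_i|\langle u,x_i\rangle-b_0s_i|\le C\rho\sqrt\Lambda+Cp/n=o(1).$$

Set $w_j=2u/(\kappa m)$ whenever $a_j=1$. These neurons are strictly active on the samples with $s_i=1$ and strictly inactive on the others. Construct the neurons with $a_j=-1$ in the same way, from the samples with $s_i=-1$ and the labels $-y_i$.

Near the resulting $W$ the activation pattern is constant, so $\hat L_\lambda$ is smooth and convex there. Its gradient vanishes by construction, so $W$ is a local minimum. Comparing each half of the objective with its value at $u=0$ gives $\hat L_\lambda(W)\le\log2$. Finally $\operatorname{sign}f_W(x_i)=s_i$ for all $i$, so no flipped label is fitted. □
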